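# On the Largest Classes of Discrete Convex Sets and Functions Closed under Network Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** M♮-convex sets and functions are preserved by direct sum, splitting, aggregation and network induction. We determine how far these classes can be enlarged without losing convexity.

Among classes of hole-free sets closed under these operations there is a largest one. It is defined by a local condition on jump systems, it consists of integrally convex sets, and it is much larger than the class of M♮-convex sets. Any other set yields a hole when the direct sum of four copies is sent through a suitable network, and three copies do not always suffice.

For functions with finite effective domains, and networks with finite capacities and no arc costs, every closed class of convex-extensible functions lies in an explicit closed class determined by a map $\mathbb R\to\{\pm1\}$. Among such classes that are also closed under positive multiples, exactly two are maximal. One is the class of M♮-convex functions, and the other is a new class that also has a Fenchel-type duality theorem.

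## 1 Introduction

The union of two matroids is a matroid, and so is the image of a matroid under the linkings of a directed graph. Discrete convex analysis extends these constructions to sets and functions on $\mathbb Z^n$ under the name of network induction.

Murota [15] tested the standard classes of discrete convex sets and functions against network induction, direct sum, splitting and aggregation. The classes that pass all four tests are the M- and M♮-convex ones and their analogues on jump systems. The latter may have holes, as the jump system $\{0,2\}$ shows. We ask whether M♮-convexity is the limit for classes without holes.

Known maximality theorems suggest that it is. Danilov and Koshevoy [4] showed that classes of hole-free sets closed under Minkowski sum, translation, reflection and taking faces are governed by unimodular systems. Baldwin and Klemperer [1] obtained a corresponding theorem for demand types. Recently Lang and Yang [13, Theorem 2] matched maximal unimodular systems with the maximal classes of convex-extensible functions closed under convolution and addition of linear functions.

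However, neither taking faces nor adding linear functions is an induction by a network that has only capacities. For such networks the answer is different, as Table 1 shows.

**Table 1.** Classes closed under direct sum and network induction. For functions, domains and capacities are finite and arcs have no costs.

| Members | Further operation | Outcome | Reference |
|---|---|---|---|
| Hole-free sets | none | one largest class: solid sets | Thms. 3.1, 3.2 |
| Convex-extensible functions | none | each class lies in some $\mathcal K_\sigma$ | Thm. 4.1 |
| Convex-extensible functions | positive multiples | two maximal classes: M♮-convex, sign-solid | Thm. 4.3 |
| Convex-extensible functions | adding linear functions | one largest class: M♮-convex | Remark 4.1 |

The integer points of an $\ell_1$-ball form a solid set. The ball has edges in both directions $e_1+e_2$ and $e_1-e_2$, so no unimodular system accounts for the new classes. They nevertheless satisfy min–max theorems (Corollaries 3.5 and 4.6).

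Two earlier ideas are close to ours.

- The solid subsets of $\{0,1\}^n$ are the *delta-matroids without equality* of Feder and Ford [7], who gave a polynomial algorithm for intersecting two of them. Our concern is the convexity and maximality of this class, extended to $\mathbb Z^n$ and to functions.
- Sun and Yang [17] studied, in effect, M♮-convexity after reversing a fixed set of coordinates. In our classes the reversed coordinates depend on the slope of the function.

Section 2 contains the definitions. Sections 3 and 4 state the results for sets and for functions, and Section 5 supplies the main proofs.

## 2 Definitions

Sets are nonempty and may be infinite. Every function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is assumed to have a **finite nonempty effective domain**.

We write $e_i$ for the $i$th unit vector, $\overline S$ for the convex hull of $S$, and $\delta_S$ for the indicator function of $S$. The smallest integer box containing $x$ and $y$ is denoted by $[x,y]$.

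### 2.1 Convexity

A set $S\subseteq\mathbb Z^n$ is *hole-free* if $\overline S\cap\mathbb Z^n=S$. It is *integrally convex* if every $x\in\overline S$ lies in the convex hull of $S\cap[\lfloor x\rfloor,\lceil x\rceil]$. Integrally convex sets are hole-free.

An *$(x,y)$-increment* is a vector $s=\pm e_i$ with $x+s\in[x,y]$. A set $S$ is a *jump system* [3] if it satisfies:

**(J)** If $x,y\in S$ and $s$ is an $(x,y)$-increment with $x+s\notin S$, then $x+s+t\in S$ for some $(x+s,y)$-increment $t$.

The *cell* of $f$ at $p\in\mathbb R^n$ is
$$D(f,p)=\arg\min_x\{f(x)-\langle p,x\rangle\}.$$
We call $p_i$ the *price* of coordinate $i$.

A function is *convex-extensible* if it agrees on $\mathbb Z^n$ with its convex envelope. The envelope is affine on each $\overline{D(f,p)}$, and these polytopes cover $\overline{\operatorname{dom}f}$. Hence $f$ is convex-extensible exactly when all its cells are hole-free.

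We use the following known facts. The first two may be taken as definitions of M♮-convexity and of integral convexity for functions.

**(F1)** A finite set is M♮-convex if and only if it is hole-free and each edge of its convex hull is parallel to some $e_i$ or $e_i-e_j$ ([4], [8, Section 17]).

**(F2)** A function is integrally convex (resp. M♮-convex) if and only if all its cells are ([14, Theorems 3.29 and 6.30], [15, Theorem 2.4]).

**(F3)** The convex hull of a finite jump system is described by inequalities with coefficient vectors in $\{0,\pm1\}^n$ [3].

### 2.2 Operations

Let $A$ be a 0-1 matrix with no zero row and exactly one 1 in each column. Its rows partition the columns into *blocks*. Let $Q$ be an integer box.

| Operation | Sets | Functions |
|---|---|---|
| Direct sum $\oplus$ | $S_1\times S_2$ | $f_1(x)+f_2(y)$ |
| Restriction | $S\cap Q$ | $f+\delta_Q$ |
| Splitting | $\{y: Ay\in S\}$ | $f(Ay)+\delta_Q(y)$, $Q$ finite |
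| Aggregation | $AS$ | $\min\{f(x):Ax=y\}$ |

A *network* is a directed graph with disjoint nonempty vertex sets $U$ (entrances) and $W$ (exits), and an integer capacity interval $I_a$ on each arc $a$. Let $\partial\xi(v)$ be the outflow minus the inflow of a flow $\xi$ at $v$. The flow is *feasible* if it respects the capacities and $\partial\xi$ vanishes outside $U\cup W$.

The *network inductions* of $S\subseteq\mathbb Z^U$ and of a function $f$ on $\mathbb Z^U$ are
$$T=\{-\partial\xi|W:\ \partial\xi|U\in S\},\qquad g(y)=\min\{f(\partial\xi|U):\ -\partial\xi|W=y\},$$
where $\xi$ ranges over the feasible integral flows. For functions, **all capacities are finite and there are no arc costs**. An operation is applied only when the resulting set or domain is nonempty.

Restriction, splitting and aggregation are inductions by bipartite networks. Conversely, every network induction is obtained in three steps.

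1. Form the direct sum with $L_a=\{(-t,t):t\in I_a\}$ for each arc $a$, and with $\{0\}$ for each vertex. Assign the two coordinates of $L_a$ to the tail and the head of $a$.
2. Aggregate the coordinates assigned to each vertex.
3. Restrict the coordinates outside $W$ to $0$ and delete them.

For functions, indicator functions are used in step 1.

A class of sets or functions, of arbitrary dimensions, is *closed* if direct sum and network induction preserve it. A closed class is also preserved by Minkowski sum or convolution, since these are aggregations of direct sums. A *cone* is a class of functions preserved by multiplication with positive reals.

### 2.3 Solid sets and functions

We call a jump system $S$ *solid* if it satisfies:

**(S)** If $x\in S$ and $x+e_i+e_j\in S$, where $i=j$ is allowed, then $x+e_i\in S$ or $x+e_j\in S$.

Solidity is invariant under translation and under $x\mapsto-x$. An M♮-convex set is solid, because it is a jump system and its exchange axiom gives both conclusions of (S).

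**Example 2.1.** The sets $\Delta=\{(0,0),(1,0),(1,1)\}$ and $B=\{0,\pm e_1,\dots,\pm e_n\}$ are solid by inspection. By (F1), $\Delta$ is not M♮-convex, and neither is $B$ for $n\ge2$.

For $\tau\in\{\pm1\}^n$ put $\tau\circ S=\{(\tau_1x_1,\dots,\tau_nx_n):x\in S\}$. Given any map $\sigma:\mathbb R\to\{\pm1\}$, write $\sigma(p)=(\sigma(p_1),\dots,\sigma(p_n))$ and define
$$\mathcal K_\sigma=\{f:\ \sigma(p)\circ D(f,p)\text{ is solid for every }p\}.$$
Let $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$. The members of $\mathcal K_{\rm sgn}$ are called *sign-solid*.

## 3 Closed Classes of Discrete Convex Sets

### 3.1 The largest class

**Theorem 3.1.** *Solid sets are integrally convex. They are preserved by direct sum, splitting, aggregation and network induction.*

*Proof.* See Section 5.1. ∎

**Theorem 3.2.** *If $S$ is not solid, then some bipartite network with finite capacities induces from $S\oplus S\oplus S\oplus S$ a set that is not hole-free. Consequently, the solid sets form the largest closed class of hole-free sets.*

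*Proof.* See Section 5.2. ∎

The number of copies cannot be reduced.

**Theorem 3.3.** *The set $R=\{(a,b,c)\in\{0,1\}^3:a\le b,\ a+c\le1\}$ is not solid, but every network induction of $R\oplus R\oplus R$ is hole-free.*

*Proof.* See Section 5.3. ∎

### 3.2 Size and duality

**Proposition 3.4.** *The cube $\{0,1\}^n$ has at least $2^{2^{n-1}/n}$ solid subsets, but only $2^{O(2^n/n^{3/2})}$ M♮-convex subsets.*

*Proof.* We use the residue classes of Graham and Sloane [10]. For some $r$, at least $2^{n-1}/n$ vectors of even weight satisfy $\sum_i ix_i\equiv r\pmod n$. Delete any collection of these from the cube. Axiom (J) holds because all vectors of odd weight remain. Axiom (S) holds because $x+e_i$ and $x+e_j$ have different residues for $i\ne j$.

An M♮-convex subset of the cube is a generalized matroid. It is determined by two matroids, formed by its members of least and of greatest weight [18]. There are $2^{O(2^n/n^{3/2})}$ matroids on $n$ elements [2]. ∎

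The next formula extends the criterion for two matroids to have a common base. It covers the delta-matroids of [7].

**Corollary 3.5.** *For finite solid sets $S_1,S_2\subseteq\mathbb Z^n$,*
$$\min_{x\in S_1,\,y\in S_2}\|x-y\|_1=\max_{c\in\{0,\pm1\}^n}\Big(\min_{x\in S_1}\langle c,x\rangle-\max_{y\in S_2}\langle c,y\rangle\Big).$$

*Proof.* The inequality "$\ge$" is clear. Let $d$ be the left side. If $d=0$, take $c=0$.

Otherwise let $S$ be the Minkowski sum of $S_1$, $-S_2$ and $d-1$ copies of the set $B$ in Example 2.1. Then $0\notin S$, so $0\notin\overline S$ by Theorem 3.1. By (F3), some nonzero $c\in\{0,\pm1\}^n$ satisfies $\langle c,z\rangle\ge1$ on $S$. Each copy of $B$ contributes $-1$ to the minimum of $\langle c,z\rangle$, so this $c$ gives a value of at least $d$. ∎

**Remark 3.1.** The polytope $\overline{S_1}\cap\overline{S_2}$ need not be integral. For $S_1=\Delta$ and $S_2=\{(1,0),(0,1)\}$ it has the vertex $(1/2,1/2)$. Corollary 3.5 shows that it still contains an integer point whenever it is nonempty.

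## 4 Closed Classes of Discrete Convex Functions

Recall that domains and capacities are finite and that arcs have no costs.

### 4.1 Classification

**Theorem 4.1.**

1. *For every $\sigma:\mathbb R\to\{\pm1\}$, the class $\mathcal K_\sigma$ is closed and consists of integrally convex functions.*
2. *Every closed class of convex-extensible functions is contained in some $\mathcal K_\sigma$.*

**Proposition 4.2.** *If $\sigma$ is constant, $\mathcal K_\sigma$ is the class of M♮-convex functions.*

Both statements are proved in Section 5.4.

**Theorem 4.3.** *A closed cone of convex-extensible functions consists entirely of M♮-convex functions or entirely of sign-solid functions. These two classes are themselves closed cones of convex-extensible functions, and neither contains the other.*

*Proof.* See Section 5.5. ∎

**Remark 4.1.** Suppose that a closed class of convex-extensible functions also admits addition of linear functions, as happens when linear arc costs are allowed. Then every cell of a member is the cell of another member at $p=0$. So all cells are solid by Theorem 4.1, and the members are M♮-convex by Proposition 4.2. Thus the induction theorem with arc costs [15, Theorem 4.7(1)] extends to no larger closed class of convex-extensible functions. This agrees with [4, 13].

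### 4.2 Sign-solid functions

Functions whose cells are hole-free jump systems are the BS-convex functions of Fujishige [9]. Among them, sign-solidity is a condition on unit squares.

**Proposition 4.4.** *A function $f$ is sign-solid if and only if its cells are hole-free jump systems and, for all $x$ and $i\ne j$, the values $f_{\alpha\beta}=f(x+\alpha e_i+\beta e_j)$ satisfy the following.*

- (a) *If $f_{00}+f_{11}<f_{10}+f_{01}$, then $\min(f_{10},f_{01})\le\min(f_{00},f_{11})$.*
- (b) *If $f_{10}+f_{01}<f_{00}+f_{11}$ and $f_{10}\ne f_{01}$, then $\min(f_{00},f_{11})\le\min(f_{10},f_{01})$.*

**Proposition 4.5.** *The following functions are sign-solid:*

1. *$\delta_S$, for a finite solid set $S$;*
2. *$f(-x)$, for a sign-solid function $f$;*
3. *$h(|x_1|,\dots,|x_n|)$, for an M♮-convex function $h$ that has $\operatorname{dom}h\subseteq\mathbb Z_+^n$ and is nondecreasing on all of $\mathbb Z_+^n$.*

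Both propositions are proved in Section 5.6.

**Example 4.1.** The function $(|x_1|+|x_2|)^2$ on $\{-1,0,1\}^2$ is sign-solid. It is not supermodular, so it is not M♮-convex. Reversing coordinates leaves it unchanged.

**Example 4.2.** The function $\delta_\Delta(x)+x_1+x_2$ belongs to $\mathcal K_\sigma$ for $\sigma(t)=\operatorname{sgn}(t-1)$. It is not M♮-convex, and it violates (a). So Theorem 4.3 needs closure under positive multiples.

Write $f^\bullet(p)=\max_x\{\langle p,x\rangle-f(x)\}$.

**Corollary 4.6.** *If $f_1$ and $f_2$ are sign-solid and their effective domains meet, then*
$$\min_{x\in\mathbb Z^n}\{f_1(x)+f_2(x)\}=\max_{p\in\mathbb R^n}\{-f_1^\bullet(p)-f_2^\bullet(-p)\}.$$
*For integer-valued $f_1$ and $f_2$, an integral $p$ attains the maximum.*

*Proof.* The convolution $g$ of $f_1(x)$ and $f_2(-x)$ is integrally convex by Proposition 4.5(2) and Theorem 4.1. The left side is $g(0)$ and the right side is $\max_p(-g^\bullet(p))$. They agree because $g$ has a subgradient at $0$. An integer-valued integrally convex function has an integral subgradient at every point of its domain [16]. ∎

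## 5 Proofs

Sections 5.1–5.3 deal with sets, and Sections 5.4–5.6 with functions.

### 5.1 Proof for the closure and convexity of solid sets

The assertions on jump systems in the next lemma are known [3, 12]. We prove them along with those on solid sets.

**Lemma 5.1.** *Direct sum, restriction, splitting and aggregation preserve jump systems, and they preserve solid sets.*

*Proof.* Direct sum and restriction are immediate.

For a splitting $\{y:Ay\in S\}$, axiom (S) follows by applying $A$. To check (J), let $s$ be a $(y,y')$-increment. If its block contains an increment $t$ of the opposite sign, then $A(y+s+t)=Ay\in S$. Otherwise $As$ is an $(Ay,Ay')$-increment. Then (J) for $S$ suffices, since every $(A(y+s),Ay')$-increment is the image of a $(y+s,y')$-increment.

An aggregation is a succession of mergers of two coordinates. To merge $x_1$ and $x_2$, split $x_1=y+x_1'$, impose $x_1'+x_2=0$, and discard $x_1'$ and $x_2$. It therefore suffices to treat
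$$T=\{z:(z,k,-k)\in S\text{ for some }k\in\mathbb Z\}.$$
Call the last two coordinates $a$ and $b$, put $d=e_a-e_b$, and identify $z$ with $(z,0,0)$.

*Axiom (J) for $T$.* Suppose that $(z,z',s)$ violates it. After a translation, and an exchange of $a$ and $b$ if needed, we have $z=0\in S$ and $x'=z'+kd\in S$ with $k\ge0$. For no integer $l$ does $S$ contain $s+ld$, or $s+t+ld$ with $t$ an $(s,z')$-increment.

Call $l$ *good* if $0\le l<k$ and $s+ld+r\in S$ for some $r\in\{e_a,-e_b\}$. Axiom (J) for $(0,x',s)$ shows that $0$ is good. If $l$ is good, axiom (J) for $(s+ld+r,\ x',\ d-r)$ shows that $l+1$ is good. This contradicts the bound $l<k$.

*Axiom (S) for $T$.* Let $S$ be solid, and suppose that $0,e_i+e_j\in T$ while $e_i,e_j\notin T$. Choose a closest pair of preimages. As before, we may take them to be $0$ and $x'=e_i+e_j+kd$ with $k\ge0$. Axiom (S) for $S$ gives $k\ge1$, and the choice of the pair gives
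$$ld\notin S\qquad(1\le l\le k).\tag{5.1}$$

Apply (J) to $(0,x',e_a)$. Since $d\notin S$, either $e_a\in S$ or $e_a+t\in S$ for some $t\in\{e_i,e_j,e_a\}$. In the second case (S) also yields $e_a\in S$.

Since $e_a=d+e_b$, there is a largest $l\in\{1,\dots,k\}$ with $ld+e_b\in S$. Apply (J) to $(ld+e_b,x',-e_b)$. By (5.1), $ld+t\in S$ for some $(ld,x')$-increment $t$. Each possibility fails:

- $t=e_i$ or $t=e_j$ contradicts $e_i,e_j\notin T$.
- $t=e_a$ requires $l<k$ and gives $(l+1)d+e_b\in S$, contrary to the choice of $l$.
- $t=-e_b$ gives $ld\pm e_b\in S$. Then $ld\in S$ by (S), contrary to (5.1). ∎

The sets $L_a$ are solid, and deleting a constant coordinate does not affect solidity. So the three steps of Section 2.2 show that network induction preserves solid sets.

The next lemma completes the proof of Theorem 3.1. It belongs to the theory of bisubmodular polyhedra (see [3] and Iwamasa [11]), and we include a short proof.

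**Lemma 5.2.** *Let $S$ be a jump system.*

1. *If $S$ is finite and $x,y$ are consecutive points of $S$ on an edge of $\overline S$, then $\|x-y\|_1\le2$.*
2. *If $S$ satisfies (S) for $i=j$, then $\overline S\cap\overline Q=\overline{S\cap Q}$ for every integer box $Q$. In particular, $S$ is integrally convex.*

*Proof.* (1) Let $\langle c,\cdot\rangle$ be maximized over $\overline S$ exactly on the edge. Among the indices with $x_i\ne y_i$, choose $i$ with $|c_i|$ largest. Exchanging $x$ and $y$ if needed, we may assume that the $(x,y)$-increment $s=\pm e_i$ has $\langle c,s\rangle=|c_i|$.

By (J), $S$ contains a point $z=x+s$ or $z=x+s+t$ of $[x,y]\setminus\{x\}$. It satisfies $\langle c,z\rangle\ge\langle c,x\rangle$, so it lies on the edge. Hence $z=y$.

(2) A point of $\overline S$ is a combination of finitely many points of $S$. By restricting to a large box we may therefore assume that $S$ is finite.

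By (1) and the hypothesis, consecutive points on an edge differ by at most 1 in each coordinate. So an edge can cross a hyperplane $x_i=k$, $k\in\mathbb Z$, only at a point of $S$. Thus all vertices of $\overline S\cap\{x_i\le k\}$ lie in $S$, and likewise for $x_i\ge k$. The hypotheses survive each such cut, so we can impose the inequalities of $Q$ one at a time. ∎

### 5.2 Proof for the construction with four copies

The use of a minimal violation of (J) below follows Feder's treatment of fanout [6].

**Lemma 5.3.** *Suppose that $S$ is not a jump system. Then there are a set $P$, obtained from $S$ by splitting and restriction to a finite box, and an aggregation of $P\oplus P\oplus P\oplus P$ that is not hole-free. Each block of this aggregation consists of two copies of one coordinate of $P$.*

*Proof.* Choose a violation $(x,y,s)$ of (J) with $m=\|x-y\|_1$ minimum. Necessarily $m\ge3$. Any $z\in S\cap[x+s,y]$ gives a violation $(x,z,s)$, so
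$$S\cap[x+s,y]=\{y\}.\tag{5.2}$$

Write $y-x=s_1+\dots+s_m$ with $s_1=s$ and $s_k=\varepsilon_ke_{i(k)}$, $\varepsilon_k=\pm1$. Split each coordinate $i$ into one coordinate fixed at $x_i$ and one coordinate $\varepsilon_ku_k$, $u_k\in\{0,1\}$, for each $k$ with $i(k)=i$. The resulting set $P$ is parametrized by
$$\Big\{u\in\{0,1\}^m:\ x+\sum_ku_ks_k\in S\Big\}.$$
This set contains $\mathbf 0$ and $\mathbf 1$. By (5.2), $u_1=1$ forces $u=\mathbf 1$.

Take four copies $u^1,\dots,u^4$ and the three perfect matchings of the complete graph on $\{1,2,3,4\}$:
$$M_1=\{12,34\},\qquad M_2=\{13,24\},\qquad M_3=\{14,23\}.$$
Put $M_k=M_1$ for $k\ge4$. Aggregate the four copies of the $k$th variable coordinate in pairs according to $M_k$, and the fixed coordinates according to $M_1$.

The images of $(\mathbf 0,\mathbf 0,\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1,\mathbf 1,\mathbf 1)$ have an integral midpoint. A preimage of this midpoint would satisfy
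$$u^\alpha_k+u^\beta_k=1\qquad(1\le k\le m,\ \alpha\beta\in M_k).$$
The equations for $k=1$ give $\alpha\in\{1,2\}$ and $\beta\in\{3,4\}$ with $u^\alpha=u^\beta=\mathbf 1$. But $\alpha\beta$ belongs to $M_2$ or $M_3$, and the corresponding equation fails. ∎

This construction is an induction by a bipartite network with one arc of finite capacity for each split coordinate.

It remains to treat a jump system that violates (S) at $x,i,j$. Restrict the first copy to $[x,x+e_i+e_j]$ and the other three to $\{x\}$, and aggregate all coordinates into one. The result has the form $\{c,c+2\}$. This proves Theorem 3.2.

### 5.3 Proof for the example with three copies

The set $R$ violates (J) for $x=(0,0,1)$, $y=(1,1,0)$ and $s=e_1$.

Let $T$ be induced from $R\oplus R\oplus R$ by a network with entrances $U=\{a_i,b_i,c_i:i=1,2,3\}$, and let $y\in\overline T$ be integral. Averaging flows gives a real feasible flow $\xi$ with $-\partial\xi|W=y$. Its supply vector $w=\partial\xi|U$ satisfies $0\le w\le\mathbf 1$ and
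$$w(b_i)\ge t_i,\qquad 1-w(c_i)\ge t_i,\qquad\text{where }t_i=w(a_i).\tag{5.3}$$

Consider the 0-1 supply vectors of the feasible integral flows with output $y$. By the integrality of flow polyhedra, $w$ lies in their convex hull. They are the bases of a matroid $M$ on $U$, because they arise from the M-convex set $\{y\}$ by induction through the reversed network and restriction [15, Theorem 3.7(2)].

For $I\subseteq\{1,2,3\}$ define the disjoint sets
$$X_I=\{a_i,b_i:i\in I\},\qquad Y_I=\{c_i:i\in I\}\cup\{a_i:i\notin I\}.$$
It suffices to find $I$ with $X_I$ independent and $Y_I$ coindependent. Some base then contains $X_I$ and avoids $Y_I$. Such a base lies in $R\oplus R\oplus R$, which gives $y\in T$.

Let $\mathcal Q=\{I:Y_I\text{ is coindependent}\}$. Let $N$ be the restriction of $M$ to $\{b_1,b_2,b_3\}$, regarded as a matroid on $\{1,2,3\}$.

**Claim 1.** *The vector $t$ is a convex combination $\sum_{I\in\mathcal Q}\lambda_I\chi_I$ of characteristic vectors.*

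Define $v(a_i)=1-t_i$, $v(b_i)=0$ and $v(c_i)=t_i$. By (5.3) we have $0\le v\le\mathbf 1-w$, so $v$ lies in the independence polytope of the dual of $M$. It also lies in the base polytope of the partition matroid with classes $\{a_i,c_i\}$ and loops $b_i$.

The intersection of two matroid independence polytopes is integral (Edmonds [5]). So $v$ is a convex combination of coindependent sets that contain exactly one element of each class. These are the sets $Y_I$ with $I\in\mathcal Q$. Reading off the coordinates $c_i$ proves the claim.

**Claim 2.** *Some member of $\mathcal Q$ is independent in $N$.*

By (5.3), $t$ lies in the independence polytope of $N$. Hence no $I$ with $\lambda_I>0$ contains a loop. Suppose that all these sets are dependent. Then $N$ has a connected component $F$ with at least two elements.

As $N$ has only three elements, $F$ is the only such component, and it is one of the uniform matroids $U_{1,2},U_{1,3},U_{2,3}$. Therefore $|I\cap F|>\operatorname{rank}F$ whenever $\lambda_I>0$. This gives $t(F)>\operatorname{rank}F$, a contradiction. The claim follows.

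Now choose $I\in\mathcal Q$ independent in $N$ and inclusion-minimal. For $i\in I$ we have $I\setminus\{i\}\notin\mathcal Q$, so $(Y_I\setminus\{c_i\})\cup\{a_i\}$ contains a cocircuit. This cocircuit contains $a_i$, because $Y_I$ is coindependent, and it meets $X_I$ in $a_i$ alone.

A circuit and a cocircuit never share exactly one element. So no circuit inside $X_I$ contains any $a_i$. Since $\{b_i:i\in I\}$ is independent, $X_I$ is independent. This proves Theorem 3.3.

### 5.4 Proof for the classes $\mathcal K_\sigma$

Three identities follow directly from the definitions.

**(C1)** $D(f_1\oplus f_2,(p,q))=D(f_1,p)\oplus D(f_2,q)$.

**(C2)** If $g$ is the aggregation of $f$ by $A$, then $D(g,q)=A\,D(f,A^\top q)$.

**(C3)** If $g(y)=f(Ay)+\delta_Q(y)$, then $D(g,A^\top p)=\{y\in Q:Ay\in D(f,p)\}$, provided that the right side is nonempty.

Thus the cells of a closed class are preserved by direct sum, restriction, bounded splitting, and aggregation of coordinates that have *equal prices*.

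For $i\ne j$ and $\varepsilon=\pm1$, we say that a set $D$ has a *diagonal* $(i,j,\varepsilon)$ if, for some $x$,
$$D\cap[x,\ x+e_i+\varepsilon e_j]=\{x,\ x+e_i+\varepsilon e_j\}.$$
This condition is symmetric in $i$ and $j$. For $i\ne j$, axiom (S) forbids exactly the diagonals with $\varepsilon=1$. Together with Lemma 5.2(2), this gives:

**(C4)** The set $\tau\circ D$ is solid if and only if $D$ is a hole-free jump system and $\tau_i\tau_j=-\varepsilon$ for each of its diagonals $(i,j,\varepsilon)$.

**Proof of Theorem 4.1(1).** The cells of $f\in\mathcal K_\sigma$ are integrally convex by Lemma 5.2(2). So $f$ is integrally convex by (F2).

For closure we follow the three steps of Section 2.2. A cell of $\delta_{L_a}$ is $L_a$ if the two prices agree, and a single point otherwise. Hence $\delta_{L_a}\in\mathcal K_\sigma$.

Direct sum and aggregation preserve $\mathcal K_\sigma$ by (C1), (C2) and Lemma 5.1, because $\sigma(A^\top q)$ is constant on each block. Constant coordinates may be added or deleted freely.

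For restriction it suffices to treat the function $h$ obtained from $f$ by imposing $x_i\le k$. The case $x_i\ge k$ is symmetric. Fix $p$. If $D(f,p)$ has a point with $x_i\le k$, then $D(h,p)$ is a restriction of $D(f,p)$ and we are done.

Otherwise compare the minima of $f(x)-\langle p,x\rangle+\lambda x_i$ over $\{x_i\le k\}$ and over $\{x_i>k\}$. The first is larger at $\lambda=0$ and smaller for large $\lambda$. So they have a common value $\gamma$ at some $\lambda>0$.

The cell $D=D(f,p-\lambda e_i)$ then has points on both sides. By Lemma 5.2(2) it has a point with $x_i=k$. Every $x\in\operatorname{dom}h$ satisfies
$$f(x)-\langle p,x\rangle\ \ge\ \gamma-\lambda x_i\ \ge\ \gamma-\lambda k,$$
with equality throughout exactly when $x\in D$ and $x_i=k$. Hence $D(h,p)=D\cap\{x_i=k\}$.

The vectors $\sigma(p)$ and $\sigma(p-\lambda e_i)$ can differ only in coordinate $i$, which is constant on this set. So $\sigma(p)\circ D(h,p)$ is solid. ∎

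**Proof of Theorem 4.1(2).** Let $\mathcal C$ be a closed class of convex-extensible functions. All its cells are hole-free. They are also jump systems. Otherwise Lemma 5.3, which aggregates only coordinates of equal price, would produce a cell with a hole.

Define a signed graph $\Gamma$ on the vertex set $\mathbb R$, with loops allowed. It has an edge $(\lambda,\mu,\varepsilon)$ whenever a cell $D(f,p)$ with $f\in\mathcal C$ has a diagonal $(i,j,\varepsilon)$ with $p_i=\lambda$ and $p_j=\mu$.

Call $\sigma$ *admissible* if $\sigma(\lambda)\sigma(\mu)=-\varepsilon$ on every edge. By (C4), $\mathcal C\subseteq\mathcal K_\sigma$ holds exactly when $\sigma$ is admissible.

Consider a closed walk with edges $(\lambda_r,\lambda_{r+1},\varepsilon_r)$, where $r$ is taken modulo $k$. By restriction, edge $r$ is witnessed by a two-point cell
$$\{x^r+u_r(e_{i_r}+\varepsilon_re_{j_r}):u_r\in\{0,1\}\}.$$
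Form the direct sum of these $k$ cells. For each $r$, aggregate coordinate $j_r$ of summand $r$ with coordinate $i_{r+1}$ of summand $r+1$. Both have price $\lambda_{r+1}$, so the result is again a cell. Up to translation and constant coordinates it equals
$$\{(\varepsilon_ru_r+u_{r+1})_r:\ u\in\{0,1\}^k\}.$$

The midpoint of the images of $\mathbf 0$ and $\mathbf 1$ is integral, so it is the image of some $u$. This means that $2u_{r+1}-1=-\varepsilon_r(2u_r-1)$ for all $r$. It follows that $\prod_r(-\varepsilon_r)=1$.

Now apply the usual balance argument for signed graphs. Choose a root in each component of $\Gamma$, and let $\sigma(\lambda)$ be the product of the numbers $-\varepsilon$ along a walk from the root to $\lambda$. This is well defined and admissible. ∎

**Proof of Proposition 4.2.** For constant $\sigma$, membership in $\mathcal K_\sigma$ means that all cells are solid. M♮-convex functions have this property by (F2).

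Conversely, suppose that all cells of $f$ are solid. The points of a cell on an edge of its convex hull form another cell, obtained by perturbing $p$. By Lemma 5.2(1), consecutive points on the edge are at $\ell_1$-distance at most 2. By (S), they do not differ by $\pm(e_i+e_j)$. So the edge is parallel to $e_i$ or $e_i-e_j$, and (F1) and (F2) apply. ∎

### 5.5 Proof for the two maximal cones

Let $\mathcal C$ be a closed cone of convex-extensible functions. Take $\Gamma$ and an admissible $\sigma$ as in Section 5.4. Each edge $(\lambda,\mu,\varepsilon)$ generates further edges in two ways.

- For $\alpha>0$, the triple $(\alpha\lambda,\alpha\mu,\varepsilon)$ is an edge, since $D(\alpha f,\alpha p)=D(f,p)$.
- For small $|t|$, the triple $(\lambda+t,\mu-\varepsilon t,\varepsilon)$ is an edge. To see this, restrict $f$ to the square spanned by the diagonal and add $t(e_i-\varepsilon e_j)$ to $p$. The two ends of the diagonal stay tied and remain the only minimizers.

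Call the edge *generic* if $\lambda+\varepsilon\mu\ne0$. In that case the map $(\alpha,t)\mapsto\alpha(\lambda+t,\mu-\varepsilon t)$ has a nonsingular Jacobian at $(1,0)$. Hence $(\lambda',\mu',\varepsilon)$ is a generic edge for all $(\lambda',\mu')$ near $(\lambda,\mu)$.

**Claim.** *If $\lambda\ne0$ is an end of a generic edge, then $\sigma$ is constant on the open half-line $\{\alpha\lambda:\alpha>0\}$.*

Indeed, $\sigma(\lambda')=-\varepsilon\sigma(\mu)$ for all $\lambda'$ near $\lambda$. The same argument applies to every positive multiple of the edge. So $\sigma$ is locally constant on the half-line, and therefore constant on it.

If $\Gamma$ has no edge with $\varepsilon=1$, the constant map is admissible. Then $\mathcal C$ consists of M♮-convex functions by Proposition 4.2. Assume now that such an edge exists. We show that $\operatorname{sgn}$ is admissible.

*An edge $(\lambda,\mu,1)$ has $\lambda\mu<0$.* The case $\lambda=\mu=0$ contradicts the admissibility of $\sigma$. In any other case with $\lambda\mu\ge0$ the edge is generic, and we can perturb it so that $\lambda\mu>0$. The Claim then gives $\sigma(\lambda)=\sigma(\mu)$, again contradicting admissibility.

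*An edge $(\lambda,\mu,-1)$ has $\operatorname{sgn}\lambda=\operatorname{sgn}\mu$.* Suppose that $\lambda\ge0>\mu$. The edge is generic, and we can perturb it so that $\lambda>0>\mu$. The Claim and the equation $\sigma(\lambda)=\sigma(\mu)$ make $\sigma$ constant on $\mathbb R\setminus\{0\}$. But an edge with $\varepsilon=1$ has two nonzero ends at which $\sigma$ differs.

Thus $\mathcal C\subseteq\mathcal K_{\rm sgn}$, which proves the first assertion of Theorem 4.3.

Both classes are closed and consist of convex-extensible functions, by Theorem 4.1(1) and Proposition 4.2. They are cones because $D(\alpha f,\alpha p)=D(f,p)$.

By Theorem 3.1, the indicator functions of finite solid sets form a closed cone of convex-extensible functions. This cone contains $\delta_\Delta$, which is not M♮-convex. So the whole cone lies in $\mathcal K_{\rm sgn}$.

On the other hand, the function with $f(1,0)=1$, $f(0,1)=0$ and no other finite values is M♮-convex. Its cell at $p=(1/2,-1/2)$ has the diagonal $(1,2,-1)$, so it is not sign-solid. This completes the proof of Theorem 4.3.

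### 5.6 Proof for the properties of sign-solid functions

**Proof of Proposition 4.4.** Assume that the cells of $f$ are hole-free jump systems, which is necessary by (C4). Use (C3), (C4) and closure under restriction. They show that $f$ fails to be sign-solid exactly when its restriction to some unit square has a cell consisting of two opposite corners, at a price with $\operatorname{sgn}p_i\operatorname{sgn}p_j=\varepsilon$.

Let the corners be $u$ and $u+s+t$, where $s=\pm e_i$ and $t=\pm e_j$. Name them so that $c=f(u+s+t)-f(u)\ge0$. Put
$$a=f(u+s)-f(u),\qquad b=f(u+t)-f(u),\qquad \lambda=\langle p,s\rangle,\qquad\mu=\langle p,t\rangle.$$
The two corners form the cell at $p$ if and only if $\lambda<a$, $\mu<b$ and $\lambda+\mu=c$.

Since $\lambda+\mu\ge0$, the equation $\operatorname{sgn}p_i\operatorname{sgn}p_j=\varepsilon$ implies $\lambda,\mu\ge0$. When $\varepsilon=-1$ it also implies $c>0$. Conversely, the equation holds if $\lambda,\mu>0$, or if $\varepsilon=1$ and $\lambda=\mu=0$.

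So an offending price exists if and only if
$$a>0,\qquad b>0,\qquad a+b>c,\qquad\text{and}\qquad(\varepsilon=1\text{ or }c>0).$$
This is the negation of (a) for $\varepsilon=1$, and of (b) for $\varepsilon=-1$. ∎

**Proof of Proposition 4.5.** Part (1) was shown in Section 5.5.

(2) The functions $f(-x)$ with $f$ sign-solid form a closed cone of convex-extensible functions, since capacities can be negated. This cone contains $\delta_{-\Delta}$, which is not M♮-convex. By Theorem 4.3 it lies in $\mathcal K_{\rm sgn}$.

(3) Write $|x|$ for the componentwise absolute value, and let $f(x)=h(|x|)$. Fix $p$, and put $Z=\{i:p_i=0\}$ and $D=D(h,|p|)$. We have $\langle p,x\rangle\le\langle|p|,|x|\rangle$, with equality exactly when all $p_ix_i\ge0$. Hence
$$E:=\operatorname{sgn}(p)\circ D(f,p)=\{x:\ |x|\in D,\ x_i\ge0\text{ for }i\notin Z\}.$$
The set $D$ is M♮-convex. By monotonicity of $h$, it is preserved by lowering a positive coordinate in $Z$.

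It follows that $E$ arises from $D$ as follows. For each $i\in Z$, split $u_i=u_i'+u_i''$, require $u_i',u_i''\ge0$, and put $x_i=u_i'-u_i''$. Reversing coordinates preserves (J), so $E$ is a jump system by Lemma 5.1.

To check (S), let $x$ and $x+e_i+e_j$ lie in $E$. If $x_i<0$, then $i\in Z$ and $|x+e_i|=|x|-e_i\in D$, so $x+e_i\in E$. The case $x_j<0$ is the same. Otherwise $|x+e_i+e_j|=|x|+e_i+e_j$, and (S) for $D$ applies. ∎
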